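\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\xib}{\bm{\xi}}
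\newcommand{\psib}{\bm{\psi}}
\newcommand{\sigb}{\bm{\sigma}}

\title{\bf A Short Proof of Linear Convergence for Quantized\\
Nash Equilibrium Seeking in Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorems of
Ren, Jiang, Wang, Liu and Ding for their quantized Nash equilibrium (NE)
seeking algorithm PBA-TEQ. The setting is theirs: a strongly monotone game with
Lipschitz gradients, played by $n$ agents with $d$-dimensional actions over a
fixed connected undirected graph. We replace their composite Lyapunov analysis
by one induction on three norm bounds. For ultimate-boundedness-based
quantizers, this gives their linear rate under their condition, for a range of
parameters that contains their choice. Here the quantizer's Lyapunov function
is normalized to dominate the squared norm. The original proof also uses this
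normalization, and we show that it cannot be dropped. The same induction covers
the sign quantizer. For the scalarization quantizer with persistently exciting
directions and for the greedy quantizer, it gives linear convergence, with
suitable parameters, at every word length $m\ge1$, where the earlier threshold
was $\log_2(\mathcal O(nd))$. In particular, scalarization needs only one bit
per transmission.
\end{abstract}

\section{Introduction}

In a network game, the cost of an agent depends on actions that it cannot
observe directly. Distributed Nash equilibrium (NE) seeking algorithms let each
agent estimate the whole action profile, average this estimate with its
neighbors, and correct its own action by a gradient step. Gadjov and Pavel
\cite{GP} studied this scheme in continuous time by means of passivity. Linear
rates for discrete-time versions in strongly monotone games are proved in
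\cite{TN,BG}.

Over digital channels the estimates have to be quantized. A standard device is
to encode the difference between a state and its last reconstruction, on a
scale that shrinks geometrically. Li, Fu, Xie and Zhang \cite{LFXZ} used it for
scalar consensus, and showed that a small control gain compensates for a very
coarse quantizer. Related results for optimization appear in
\cite{MSL,MScL,ZYX,WLHJY}. For games, \cite{CMLL} trades convergence rate
against bandwidth in a continuous-time scheme with a specific quantizer, and
\cite{CWYHS} treats compressors with bounded relative error.

The closest work is that of Ren, Jiang, Wang, Liu and Ding \cite{Ren}. They
introduce the algorithm PBA-TEQ and the class of ultimate-boundedness-based
quantizers, and give a sufficient condition for linear convergence (their
Theorem~1). They then treat the sign quantizer (their Theorem~2) and two
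quantizers that send a single scalar of $\log_2(\mathcal O(nd))$ bits (their
Theorem~3). Their proof combines three Lyapunov functions, balances the cross
terms with ten auxiliary constants, solves the resulting recursion, and then
returns to check that the quantizer stays in range. The sign quantizer needs a
further induction, and the scalarization quantizer relies on a stability
theorem from \cite{WRYS}. We know of no other proof of these results.

In this paper, we derive all three theorems from one observation. The encoder
only has to keep its scaled error bounded under small disturbances, a property
we call tolerance. While that error is bounded, the estimates stay within a
multiple of the current scale from the NE. With small step sizes they therefore
move slowly, and slow motion is a small disturbance for the encoder. One
induction closes this loop. It works with norms rather than their squares, so
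there are no cross terms to balance and no recursion to solve.

Several ingredients are known. The split into average and disagreement is used
in \cite{GP,TN,Ren}. Induction against a shrinking scale is used in
\cite{LFXZ,MSL,WLHJY}, and our choice of bounds is similar to the test of a
system of inequalities against a positive vector in \cite{CWYHS}. Tolerance is
a multistep form of the local contraction property in
\cite[Definition~1]{WLHJY}. The drift estimate in Appendix~\ref{app:three} is a
deterministic version of the classical one for the sign algorithm in adaptive
filtering \cite{Gersho}.

The contributions are the following.
\begin{itemize}
\item We give a short proof of \cite[Theorem~1]{Ren}, with the same rate and
for a range of parameters containing the one chosen there
(Theorem~\ref{thm:ubb}). We make explicit the normalization $c_1=1$ of the
quantizer's Lyapunov function, without which that statement fails
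(Remark~\ref{rem:norm}).
\item Under the same assumptions on the game and the graph, the same induction
proves \cite[Theorems~2 and~3]{Ren} and lowers the threshold on the word length
from $\log_2(\mathcal O(nd))$ to $1$ (Theorem~\ref{thm:bits}).
\end{itemize}

\noindent{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\otimes$
for the Kronecker product, $\one_n$ for the all-ones vector, $\mathbf e_s$ for
the $s$-th basis vector, and $[\mathbf a;\mathbf b]$ for stacked columns. Time
runs over $t=0,1,2,\dots$, and $D:=nd$.

\section{Problem Formulation}

\subsection{The Game}

There are $n\ge2$ agents. Agent $i$ chooses $\xb_i\in\R^d$ and has a
differentiable cost $f_i(\xb)$, where $\xb=[\xb_1;\dots;\xb_n]\in\R^D$. A
profile is an NE if no agent can lower its cost by changing only its own
action. Let $\nabla_if_i$ be the gradient of $f_i$ in $\xb_i$. For
$\xb\in\R^D$ and $\yb=[\xb^1;\dots;\xb^n]\in\R^{nD}$, put
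\[
\Hb(\xb):=[\nabla_1f_1(\xb);\dots;\nabla_nf_n(\xb)],\qquad
\mathcal H(\yb):=[\nabla_1f_1(\xb^1);\dots;\nabla_nf_n(\xb^n)].
\]

\begin{assumption}\label{as:mon}
There is $\mu>0$ with
$(\xb-\xb')^\top(\Hb(\xb)-\Hb(\xb'))\ge\mu\|\xb-\xb'\|^2$ for all $\xb,\xb'$.
\end{assumption}

\begin{assumption}\label{as:lip}
The map $\mathcal H$ is Lipschitz with constant $\ell$.
\end{assumption}

The map $\Hb(\xb)=\mathcal H(\one_n\otimes\xb)$ is then Lipschitz with constant
$\sqrt n\,\ell$, so
\begin{equation}\label{eq:nu}
\mu\le\sqrt n\,\ell,\qquad \nu:=\mu/n\le\ell .
\end{equation}
For small $s>0$ the map $\xb\mapsto\xb-s\Hb(\xb)$ is a contraction, so $\Hb$
has exactly one zero $\xb^*$. Each $f_i$ is convex in $\xb_i$ by
Assumption~\ref{as:mon}, so $\xb^*$ is the unique NE.

\subsection{Distributed Nash Equilibrium Seeking}

Agent $i$ keeps an estimate $\xb^i\in\R^D$ of the whole profile, whose $i$-th
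block is its own action. The agents communicate over a graph with weights
$a_{ij}\ge0$ and Laplacian $\mathbf L$.

\begin{assumption}\label{as:graph}
The graph is fixed, connected and undirected, with $a_{ij}=a_{ji}$.
\end{assumption}

Thus $\mathbf L$ is symmetric, its kernel is spanned by $\one_n$, and its
eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$.

\subsection{Problem of Interest}

The aim is to make every $\xb^i(t)$ converge linearly to $\xb^*$ when only
quantized messages are exchanged. We ask which property of the quantizer
guarantees this, and how many bits per transmission that property requires.

\section{Communication Quantization}

A quantizer is a map $\Qb(\cdot,t):\R^D\to\R^D$, used with a gain $\kappa_0>0$.
We first recall the general class and the three specific quantizers of
\cite{Ren}.

\begin{definition}\label{def:ubb}
Let $u,\delta>0$. The quantizer $\Qb$, with gain $\kappa_0$, is
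{\bf $(u,\delta)$-ultimate-boundedness-based} if there are a real function
$V_e$ and constants $c_1,\dots,c_4>0$ such that, for all $t$, all $a>0$ and all
$\xb,\yb\in\R^D$,
\begin{align}
&c_1\|\xb\|^2\le V_e(\xb,t)\le c_2\|\xb\|^2,\label{eq:V1}\\
&V_e\big(\xb-\kappa_0a\Qb(\xb/a,t),t+1\big)-V_e(\xb,t)
 \le-c_3\|\xb\|^2+\delta^2a^2\quad\text{if }\|\xb\|\le au,\label{eq:V2}\\
&V_e(\xb+\yb,t)-V_e(\xb,t)\le c_4\big(\|\yb\|^2+2\|\xb\|\|\yb\|\big).
 \label{eq:V3}
\end{align}
We write $c:=\min\{c_2,c_4\}$.
\end{definition}

\begin{remark}\label{rem:norm}
In \cite[Definition~2]{Ren}, inequality \eqref{eq:V2} is misprinted with
$+\kappa_0$ and $-\delta^2$, which is impossible at $\xb=\zero$. The proofs
there use the signs above. We also normalize $c_1=1$. This excludes no
quantizer, since $V_e$, $c_1,\dots,c_4$ and $\delta^2$ can all be divided by
$c_1$. If $c_1\ge1$, one can simply lower $c_1$ and keep the other constants.
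The proof of \cite[Theorem~1]{Ren} uses $c_1\ge1$ when it bounds the squared
encoding error by the Lyapunov function. Appendix~\ref{app:compare} shows that
the theorem is false if $c_1$ may be arbitrarily small.
\end{remark}

For $m\ge1$, let $q_m$ round a real number to the nearest of the $2^m$ levels
$\pm2^{-m},\pm3\cdot2^{-m},\dots,\pm(1-2^{-m})$, with ties rounded down.

\begin{definition}\label{def:three}
The {\bf scalarization}, {\bf greedy} and {\bf sign} quantizers are
\[
\Qb_{\rm sc}(\xb,t)=\psib(t)\,q_m\big(\psib(t)^\top\xb\big),\qquad
\Qb_{\rm gr}(\xb)=q_m([\xb]_s)\,\mathbf e_s,\qquad
[\Qb_{\rm si}(\xb)]_j=q_1([\xb]_j).
\]
Here $s$ maximizes $|[\xb]_s|$. The unit vectors $\psib(t)$ are known to all
agents and are persistently exciting: for some integer $T\ge1$ and some
$\alpha_1>0$, we have
$\sum_{k=t}^{t+T-1}\psib(k)\psib(k)^\top\succeq\alpha_1\Ib_D$ for all $t$.
\end{definition}

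Our convergence proof uses only the following property. For
$\xib=[\xib^1;\dots;\xib^n]\in\R^{nD}$, let
$\Qc(\xib,t):=[\Qb(\xib^1,t);\dots;\Qb(\xib^n,t)]$.

\begin{definition}\label{def:tol}
Let $r,\theta>0$. The quantizer $\Qb$, with gain $\kappa_0$, is
{\bf $(r,\theta)$-tolerant} for $n$ agents if every sequence with
\begin{equation}\label{eq:tol}
\xib_0=\zero,\qquad \xib_{t+1}=\xib_t-\kappa_0\Qc(\xib_t,t)+\pb_t,\qquad
\|\pb_t\|\le\theta,
\end{equation}
satisfies $\|\xib_t\|\le r$ for all $t$.
\end{definition}

Necessarily $\theta\le r$, because the possible values of $\xib_1$ fill a ball
of radius $\theta$. Arguing block by block, $(r,\theta)$-tolerance for one
agent implies $(\sqrt n\,r,\theta)$-tolerance for $n$ agents.

\begin{lemma}\label{lem:ubb}
Let $n\ge1$, and let $\Qb$ be $(u,\delta)$-ultimate-boundedness-based with
$c_1=1$ and
\begin{equation}\label{eq:weak}
u^2/\delta^2\ge4nc/c_3 .
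\end{equation}
Then $\Qb$ is $\big(u,\frac{c_3u}{8cc_4}\big)$-tolerant for $n$ agents.
\end{lemma}

\begin{lemma}\label{lem:three}
For every $\kappa_0>0$ and $m\ge1$, each of $\Qb_{\rm sc}$, $\Qb_{\rm gr}$ and
$\Qb_{\rm si}$ is $(r,\theta)$-tolerant for $n$ agents, with $r$ and $\theta$
independent of $m$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:ubb} and~\ref{app:three}.

\section{Main Results}

Algorithm~\ref{alg} is the Passivity-Based NE seeking Algorithm with
Time-varying scaling Error state Quantization of \cite{Ren}, without any
modification. The matrix $\Tb_i:=\mathbf e_i\otimes\Ib_d\in\R^{D\times d}$
places a vector in the $i$-th block.

\begin{algorithm}[ht]
\caption{PBA-TEQ \cite{Ren}}\label{alg}
\begin{algorithmic}
\State {\bf Initialization:} $\xb^i(0)=\sigb^i(0)=\zb^i(0)=\zero$ for all $i$.
 Set $g_t:=g_0\gamma^t$.
\For{$t=0,1,\dots$ and each agent $i$}
\State Send $\qb^i(t)=\Qb\big((\xb^i(t)-\sigb^i(t))/g_t,\,t\big)$ to the
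 neighbors.
\State $\sigb^i(t+1)=\sigb^i(t)+\kappa_0g_t\qb^i(t)$
\State $\zb^i(t+1)=\zb^i(t)+\kappa_0g_t\big[\qb^i(t)
 +\sum_ja_{ij}(\qb^j(t)-\qb^i(t))\big]$
\State $\xb^i(t+1)=\xb^i(t)-\alpha\big(\sigb^i(t)-\zb^i(t)\big)
 -\eta\Tb_i\nabla_if_i(\xb^i(t))$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis for Tolerant Quantizers}

\begin{theorem}\label{thm:tol}
Let Assumptions~\ref{as:mon}--\ref{as:graph} hold, and let $\Qb$ with gain
$\kappa_0$ be $(r,\theta)$-tolerant for $n$ agents. Choose positive parameters,
in this order, with
\begin{equation}\label{eq:par}
\alpha\le\frac{\theta\lambda_2}{4r\lambda_n^2},\qquad
\eta\le\frac{\alpha\lambda_2\nu}{20\ell^2},\qquad
1-\frac{\eta\nu}{4}\le\gamma<1,\qquad
g_0\ge\frac{5\eta\ell\sqrt n\,\|\xb^*\|}{2\alpha\lambda_nr}.
\end{equation}
Then Algorithm~\ref{alg} satisfies, for all $i$ and $t$,
\[
\|\xb^i(t)-\xb^*\|\le\frac{\alpha\lambda_nr}{2\eta\ell}\,g_0\gamma^t .
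\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. To choose $g_0$, it is enough to know
an upper bound on $\|\xb^*\|$.

\subsection{Convergence Analysis for Ultimate-Boundedness-Based Quantizers}

Combining Theorem~\ref{thm:tol} with Lemma~\ref{lem:ubb} gives
\cite[Theorem~1]{Ren}.

\begin{theorem}\label{thm:ubb}
Let Assumptions~\ref{as:mon}--\ref{as:graph} hold, and let $\Qb$ with gain
$\kappa_0$ be $(u,\delta)$-ultimate-boundedness-based with $c_1=1$. Take any
positive parameters with
\begin{equation}\label{eq:par2}
\alpha\le\frac{c_3\lambda_2}{32cc_4\lambda_n^2},\qquad
\eta\le\frac{\alpha\lambda_2\nu}{20\ell^2},\qquad
g_0\ge\frac{5\eta\ell\sqrt n\,\|\xb^*\|}{2\alpha\lambda_nu}.
\end{equation}
Suppose that, for some $\epsilon>0$,
\begin{equation}\label{eq:ren}
\frac u\delta\ge\sqrt{\frac{1+\epsilon}{\beta}},\qquad\text{where }
\beta:=\min\Big\{\frac{\lambda_2\alpha}{6},\frac{\eta\mu}{4n},
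\frac{c_3}{4c_2}\Big\}.
\end{equation}
Then $\gamma:=\sqrt{\frac{1-\beta}{1-\beta/(1+\epsilon)}}$ lies in $(0,1)$, and
Algorithm~\ref{alg} satisfies
\[
\|\xb^i(t)-\xb^*\|^2=\mathcal O(\gamma^{2t})\qquad\text{for every }i.
\]
More generally, this estimate holds for every $\gamma\in[1-\frac{\eta\mu}{4n},1)$
under the weaker condition \eqref{eq:weak} in place of \eqref{eq:ren}.
\end{theorem}

The proof is in Appendix~\ref{app:cor}. Appendix~\ref{app:compare} checks that
the parameters selected in \cite{Ren} satisfy \eqref{eq:par2}.

\begin{remark}
Even $u^2/\delta^2\ge4c_2/c_3$, a condition on the quantizer alone, gives
linear convergence for suitable parameters. To see this, apply
Lemma~\ref{lem:ubb} to one agent and use Theorem~\ref{thm:tol} with
$r=\sqrt n\,u$.
\end{remark}

\subsection{Provable Bit Rates}

Combining Theorem~\ref{thm:tol} with Lemma~\ref{lem:three} gives
\cite[Theorems~2 and~3]{Ren}, with no threshold on $m$.

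\begin{theorem}\label{thm:bits}
Let Assumptions~\ref{as:mon}--\ref{as:graph} hold and let $\kappa_0>0$. Let
$\Qb$ be $\Qb_{\rm si}$, or $\Qb_{\rm sc}$ or $\Qb_{\rm gr}$ with any $m\ge1$.
Then there are $\alpha,\eta,g_0>0$ and $\gamma\in(0,1)$, independent of $m$,
for which Algorithm~\ref{alg} satisfies
$\|\xb^i(t)-\xb^*\|^2=\mathcal O(\gamma^{2t})$ for every $i$.
\end{theorem}

The proof is also in Appendix~\ref{app:cor}. Table~\ref{tab} lists the
resulting bit rates. They are rates per transmission. The factor $\gamma$ that
we obtain approaches $1$ as the dimension grows, and we make no claim about the
total number of bits needed for a given accuracy.

\begin{table}[ht]
\centering
\caption{Bits per transmission that suffice for linear convergence. The greedy
quantizer must also send the index $s$.}\label{tab}
\begin{tabular}{l||c|c|c}
Quantizer&$\Qb_{\rm si}$&$\Qb_{\rm sc}$&$\Qb_{\rm gr}$\\\hline
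Reference \cite{Ren}&$nd$&$\log_2(\mathcal O(nd))$&
 $\log_2(\mathcal O(nd))$, plus the index\\
Theorem~\ref{thm:bits}&$nd$&$1$&$1+\lceil\log_2(nd)\rceil$, index included
\end{tabular}
\end{table}

\section{Conclusion}

For strongly monotone games with Lipschitz gradients on a fixed connected
undirected graph, PBA-TEQ with suitable parameters converges linearly whenever
its encoder tolerates small disturbances. This follows from one induction. It
yields the general theorem of \cite{Ren}, with $c_1=1$, and the two bit-rate
theorems, now for every word length. We have not tried to find the best
convergence rate for a given number of bits.

\appendix
\section*{Appendices}

Throughout, $\hat\xib_t:=\xib_t-\kappa_0\Qc(\xib_t,t)$ denotes the undisturbed
update of $\xib_t$.

\section{Proof of Lemma~\ref{lem:ubb}}\label{app:ubb}

Taking $\xb=\zero$ in \eqref{eq:V3} and using \eqref{eq:V1}, we get
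$\|\cdot\|^2\le V_e(\cdot,t)\le c\|\cdot\|^2$, so $1\le c\le c_4$. With $a=1$
and $\|\xb\|=u$, inequality \eqref{eq:V2} gives $c_3u^2\le cu^2+\delta^2$. Since
$\delta^2\le c_3u^2/4$ by \eqref{eq:weak}, we have $\rho:=c_3/(2c)\le1$.
Condition \eqref{eq:weak} reads $n\delta^2\le\rho u^2/2$, and the disturbance
bound in the lemma is $\theta=\rho u/(4c_4)$.

Put $\Phi_t(\xib):=(\sum_iV_e(\xib^i,t))^{1/2}\ge\|\xib\|$. Summing
\eqref{eq:V3} over the agents and using the Cauchy--Schwarz inequality,
\[
\Phi_t(\xib+\pb)^2\le\Phi_t(\xib)^2+2c_4\|\xib\|\|\pb\|+c_4\|\pb\|^2
\le\big(\Phi_t(\xib)+c_4\|\pb\|\big)^2 .
\]
It suffices to show that $\Phi_t(\xib_t)\le u$ along \eqref{eq:tol}. This holds
at $t=0$. If it holds at $t$, then $\|\xib_t^i\|\le u$ for every $i$, and
\eqref{eq:V2} with $a=1$ gives
\[
\Phi_{t+1}(\hat\xib_t)^2\le(1-\rho)\Phi_t(\xib_t)^2+n\delta^2
\le(1-\rho/2)u^2 .
\]
Hence $\Phi_{t+1}(\xib_{t+1})\le(1-\rho/4)u+c_4\theta=u$. \qed

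\section{Proof of Lemma~\ref{lem:three}}\label{app:three}

It is enough to treat one agent. We have $|q_m|\le1$ and $xq_m(x)\ge0$, and
$|q_m(x)|\ge1/2$ when $|x|\ge1$. Hence $2xq_m(x)\ge|x|-1$ for all real $x$. For
$\Qb_{\rm sc}$, put $N_t(\xb):=|\psib(t)^\top\xb|$ and $b:=\sqrt{\alpha_1}$.
For the other two quantizers, put $N_t(\xb):=\|\xb\|_\infty$, $b:=1/\sqrt D$
and $T:=1$. In each case $N_t$ is $1$-Lipschitz, and
\[
\|\Qb(\xb,t)\|\le\sqrt D,\qquad 2\xb^\top\Qb(\xb,t)\ge N_t(\xb)-1,\qquad
\sum_{s=t}^{t+T-1}N_s(\xb)\ge b\|\xb\| .
\]
For $\Qb_{\rm sc}$, the last bound follows from persistent excitation and
$\sum_sN_s\ge(\sum_sN_s^2)^{1/2}$.

Let $\theta:=\kappa_0b/(4T)$. Each step of \eqref{eq:tol} has length at most
$M:=\kappa_0\sqrt D+\theta$, so $\|\xib_s-\xib_t\|\le TM$ for $t\le s\le t+T$.
Expanding the square, we get for $t\le s<t+T$
\[
\|\xib_{s+1}\|^2-\|\xib_s\|^2
\le2\theta\|\xib_s\|-\kappa_0N_s(\xib_s)+\kappa_0+M^2
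\le2\theta\|\xib_t\|-\kappa_0N_s(\xib_t)+C,
\]
where $C:=(2\theta+\kappa_0)TM+\kappa_0+M^2$. Summing over $s$ gives
\[
\|\xib_{t+T}\|^2-\|\xib_t\|^2\le T\big(C-2\theta\|\xib_t\|\big).
\]
Let $R:=C/(2\theta)$. If $\|\xib_t\|\ge R$, then $\|\xib_{t+T}\|\le\|\xib_t\|$.
Otherwise $\|\xib_{t+T}\|\le R+TM$. Since $\xib_0=\zero$, it follows that
$\|\xib_t\|\le R+TM$ at all multiples of $T$, and $\|\xib_t\|\le R+2TM$ at all
times. None of these constants depends on $m$. \qed

\section{Proof of Theorem~\ref{thm:tol}}\label{app:main}

\emph{The dynamics.} Stack the vectors $\xb^i(t)$ into $\yb_t$ and the vectors
$\sigb^i(t)$ into $\sigb_t$. Put $\yb^*:=\one_n\otimes\xb^*$,
$\Lc:=\mathbf L\otimes\Ib_D$ and
$\Gb(\yb):=[\Tb_1\nabla_1f_1(\xb^1);\dots;\Tb_n\nabla_nf_n(\xb^n)]$. The map
$\Gb$ is $\ell$-Lipschitz and vanishes at $\yb^*$. Let $\Pb$ be the orthogonal
projection onto $\ker\Lc=\{\one_n\otimes\xb:\xb\in\R^D\}$. The average error,
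the disagreement and the scaled encoding error are
\[
\vb_t:=\Pb\yb_t-\yb^*,\qquad \wb_t:=\yb_t-\Pb\yb_t,\qquad
\xib_t:=(\yb_t-\sigb_t)/g_t .
\]
We have $\sigb^i(t)-\zb^i(t)=\sum_j[\mathbf L]_{ij}\sigb^j(t)$, because both
sides start at zero and have the same increments. With
$\pb_t:=\xib_{t+1}-\hat\xib_t$, Algorithm~\ref{alg} therefore gives
\begin{align}
\yb_{t+1}-\yb_t&=-\alpha\Lc(\wb_t-g_t\xib_t)-\eta\Gb(\yb_t),\label{eq:y}\\
\gamma\pb_t&=(1-\gamma)\hat\xib_t+(\yb_{t+1}-\yb_t)/g_t.\label{eq:p}
\end{align}

Put $W:=2\lambda_nr/\lambda_2\ge2r$ and $K:=\alpha\lambda_2/(5\eta\ell)$. From
\eqref{eq:par}, $\theta\le r$ and $\nu\le\ell$, we read off
\begin{equation}\label{eq:facts}
\alpha\lambda_nW\le\frac\theta2,\quad \alpha\lambda_n\le\frac14,\quad
K\ge\frac{4\ell}{\nu}\ge4,\quad \eta\ell^2\le\nu,\quad
1-\gamma\le\frac{\alpha\lambda_2}{4}\le\frac{\theta}{16r}\le\frac1{16}.
\end{equation}
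For $\vb=\one_n\otimes\xb$, Assumption~\ref{as:mon} gives
$\vb^\top\Gb(\yb^*+\vb)=\xb^\top\Hb(\xb^*+\xb)\ge\nu\|\vb\|^2$. Hence
\begin{equation}\label{eq:contr}
\|\vb-\eta\Pb\Gb(\yb^*+\vb)\|\le(1-2\eta\nu+\eta^2\ell^2)^{1/2}\|\vb\|
\le(1-\eta\nu/2)\|\vb\| .
\end{equation}

\emph{The induction.} We claim that, for every $t$,
\begin{equation}\label{eq:ind}
\|\vb_t\|\le KWg_t,\qquad \|\wb_t\|\le Wg_t,\qquad
\|\pb_s\|\le\theta\ \text{ for all }s<t .
\end{equation}
At $t=0$ we have $\wb_0=\zero$, and $\|\vb_0\|=\sqrt n\,\|\xb^*\|\le KWg_0$ by
the choice of $g_0$. Assume \eqref{eq:ind} at time $t$. Since $\xib_0=\zero$,
tolerance applied to the disturbances
$\pb_0,\dots,\pb_{t-1},\zero,\zero,\dots$ gives $\|\xib_t\|\le r$ and
$\|\hat\xib_t\|\le r$. Moreover, $K+1\le\frac54K$, so
\begin{equation}\label{eq:err}
\|\yb_t-\yb^*\|\le\tfrac54KWg_t,\qquad
\eta\|\Gb(\yb_t)\|\le\tfrac14\alpha\lambda_2Wg_t .
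\end{equation}
Apply $\Pb$ to \eqref{eq:y}. By \eqref{eq:contr} and $\ell\le\nu K/4$,
\[
\|\vb_{t+1}\|\le(1-\eta\nu/2)\|\vb_t\|+\eta\ell\|\wb_t\|
\le(1-\eta\nu/4)KWg_t\le KWg_{t+1}.
\]
Apply $\Ib-\Pb$ to \eqref{eq:y}. Since $\wb_t\perp\ker\Lc$,
$\alpha\lambda_n\le1$ and $\lambda_nr=\lambda_2W/2$,
\[
\|\wb_{t+1}\|\le\big[(1-\alpha\lambda_2)W+\alpha\lambda_nr
+\tfrac14\alpha\lambda_2W\big]g_t=(1-\alpha\lambda_2/4)Wg_t\le Wg_{t+1}.
\]
Finally, by \eqref{eq:p}, \eqref{eq:y} and \eqref{eq:facts},
\[
\gamma\|\pb_t\|\le(1-\gamma)r+\alpha\lambda_n(W+r)+\tfrac14\alpha\lambda_2W
\le\tfrac1{16}\theta+\tfrac74\alpha\lambda_nW\le\tfrac{15}{16}\theta
\le\gamma\theta .
\]
This proves \eqref{eq:ind} at time $t+1$. So \eqref{eq:err} holds for all $t$,
and the theorem follows from $\frac54KW=\alpha\lambda_nr/(2\eta\ell)$. \qed

\section{Proofs of Theorems~\ref{thm:ubb} and~\ref{thm:bits}}\label{app:cor}

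\emph{Theorem~\ref{thm:ubb}.} Under \eqref{eq:weak}, Lemma~\ref{lem:ubb} gives
tolerance with $r=u$ and $\theta=c_3u/(8cc_4)$. For these values,
\eqref{eq:par2} together with $1-\eta\nu/4\le\gamma<1$ is exactly
\eqref{eq:par}. Theorem~\ref{thm:tol} then gives the last assertion.

Now assume \eqref{eq:ren}. By \eqref{eq:par2}, $\mu^2\le n\ell^2$ and
$c_4\ge1$,
\[
\frac{n\delta^2}{u^2}\le n\beta\le\frac{\eta\mu}{4}\le\frac{\alpha\lambda_2}{4}
\le\frac{c_3}{4c},
\]
which is \eqref{eq:weak}. Also $0<\beta\le\alpha\lambda_2/6<1$ by
\eqref{eq:facts}. The stated $\gamma$ therefore satisfies
$1>\gamma\ge\gamma^2\ge1-\beta\ge1-\eta\nu/4$, and the first paragraph applies.
\qed

\medskip\noindent
\emph{Theorem~\ref{thm:bits}.} Take $(r,\theta)$ from Lemma~\ref{lem:three},
choose the parameters by \eqref{eq:par}, and apply Theorem~\ref{thm:tol}. \qed

\section{Comparison with the Original Statement}\label{app:compare}

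This appendix is not used in the proofs above. It confirms that
Theorem~\ref{thm:ubb} covers the parameters of \cite{Ren}, and that the
normalization is needed.

\medskip\noindent
\emph{The parameters.} In our notation, the choices in
\cite[Appendix~B]{Ren} satisfy
\[
\alpha\le\frac{c_3\lambda_2}{96c_4^2\lambda_n^2},\qquad
\eta\le\frac{\alpha\lambda_2}{9+9\ell^2+36\ell^4/\nu^2},\qquad
g_0^2=\frac{6n\ell^2\|\xb^*\|^2}{\nu\delta^2}
\Big(\frac{\gamma^2}{1-\beta}-1\Big).
\]
The first two bounds in \eqref{eq:par2} follow from $c\le c_4$ and
$9+36\ell^4/\nu^2\ge36\ell^2/\nu$. The ratio $\eta/(\alpha\lambda_2)$ is at
most $1/9$ and at most $\nu/(36\ell^2)\le1/(36\nu)$, hence at most
$1/(18\sqrt\nu)$. So the third bound holds once
$g_0\ge\ell\sqrt{n/\nu}\,\|\xb^*\|/u$. This is the case, because
\eqref{eq:ren} gives
$\gamma^2/(1-\beta)-1\ge\beta/(1+\epsilon)\ge\delta^2/u^2$. If $\xb^*=\zero$,
the formula for $g_0$ degenerates, and \eqref{eq:par2} allows any $g_0>0$.

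\medskip\noindent
\emph{The normalization.} Take $n=2$, $d=1$, $a_{12}=1$ and
$f_i(\xb)=\frac12(\xb_i-1)^2$, so that $\xb^*=\one_2$. For an integer $N\ge1$
and $h>0$, put $\omega_t:=\max\{N+1-t,1\}$, $\kappa_0=u=1$, and
\[
V_e(\xb,t):=\frac{\omega_t\|\xb\|^2}{N+1},\qquad
\Qb(\xb,t):=\begin{cases}
h\one_2/\omega_{t+1},&t<N,\\
\xb,&t\ge N,\ \|\xb\|\le1,\\
\zero,&t\ge N,\ \|\xb\|>1.
\end{cases}
\]
For $t<N$, Young's inequality gives
$\omega_{t+1}\|\xb-\Qb(\xb,t)\|^2\le(\omega_t-\frac12)\|\xb\|^2+6h^2$. For
$t\ge N$ and $\|\xb\|\le1$, the left side is zero. By homogeneity of $V_e$,
Definition~\ref{def:ubb} holds with
\[
c_1=\frac1{N+1},\qquad c_2=c_4=1,\qquad c_3=\frac1{2(N+1)},\qquad
\delta^2=12h^2c_3 .
\]
The choices in \cite[Appendix~B]{Ren} are then $\alpha=c_3/192$,
$\eta=\alpha/81$ and $\beta=\eta/8$. So \eqref{eq:ren} holds with $\epsilon=1$
for a small $h$ that does not depend on $N$. Fix this $h$, and choose $N$ with
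$h\sum_{k=1}^N1/k>1$.

Before time $N$ the two agents send the same messages, so $\sigb^1=\sigb^2$,
and each agent's estimate of the other's action stays at $0$. At time $N$, both
entries of $\sigb^i$ exceed $g_N$. The quantizer inputs then have norm greater
than $1$, and by induction all messages from time $N$ on are zero. Each
estimate of the other's action thus stays at $0$ forever, and $\xb^i(t)$ does
not converge to $\xb^*$.

\begin{thebibliography}{99}

\bibitem{Ren} Z. Ren, C. Jiang, L. Wang, Y. Liu and K. Ding, Distributed Nash
equilibrium seeking with logarithmic bit rates over digital channels,
arXiv:2608.12022, 2026.

\bibitem{GP} D. Gadjov and L. Pavel, A passivity-based approach to Nash
equilibrium seeking over networks, \emph{IEEE Trans. Automat. Control} 64
(2019), 1077--1092.

\bibitem{TN} T. Tatarenko and A. Nedi\'c, Geometric convergence of distributed
gradient play in games with unconstrained action sets, arXiv:1907.07144, 2019.

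\bibitem{BG} M. Bianchi and S. Grammatico, Fully distributed Nash equilibrium
seeking over time-varying communication networks with linear convergence rate,
arXiv:2003.10871, 2020.

\bibitem{LFXZ} T. Li, M. Fu, L. Xie and J.-F. Zhang, Distributed consensus with
limited communication data rate, \emph{IEEE Trans. Automat. Control} 56 (2011),
279--292.

\bibitem{MSL} S. Magn\'usson, H. Shokri-Ghadikolaei and N. Li, On maintaining
linear convergence of distributed learning and optimization under limited
communication, arXiv:1902.11163, 2019.

\bibitem{MScL} N. Michelusi, G. Scutari and C.-S. Lee, Finite-bit quantization
for distributed algorithms with linear convergence, arXiv:2107.11304, 2021.

\bibitem{ZYX} J. Zhang, K. You and L. Xie, Innovation compression for
communication-efficient distributed optimization with linear convergence,
arXiv:2105.06697, 2021.

\bibitem{WLHJY} H. Wang, M. Liwang, Y. Hong, K. H. Johansson and X. Yi, Unified
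communication compression beyond global error bounds for distributed nonconvex
optimization, arXiv:2604.10615, 2026.

\bibitem{CMLL} Z. Chen, J. Ma, S. Liang and L. Li, Distributed Nash equilibrium
seeking under quantization communication, arXiv:2106.16002, 2021.

\bibitem{CWYHS} X. Chen, Y. Wu, X. Yi, M. Huang and L. Shi, Linear convergent
distributed Nash equilibrium seeking with compression, arXiv:2211.07849, 2022.

\bibitem{WRYS} L. Wang, Z. Ren, D. Yuan and G. Shi, Distributed solvers for
network linear equations with scalarized compression, arXiv:2401.06332, 2024.

\bibitem{Gersho} A. Gersho, Adaptive filtering with binary reinforcement,
\emph{IEEE Trans. Inform. Theory} 30 (1984), 191--199.

\end{thebibliography}

\end{document}
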